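# The Optimal Generalization Bound at a Smooth Minimum Decreases with the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Keskar, Xiong and Socher (2018) bound the generalization gap of a solution around which the training loss is convex and has a Lipschitz Hessian. Their bound grows with the Hessian. We determine the best possible dependence on the Hessian at approximate minima under these assumptions. It has the opposite sign: it is a truncated *negative* log-determinant. Our upper bound needs no perturbation and no regularity of the individual losses. For weights on the scale of the neighborhood, we match it up to a universal constant, spectrum by spectrum, with and without local convexity. In particular, the bound of Wang et al. is optimal at flat minima. With $m$ parameters and $n$ samples, every bound that grows with the Hessian can lose a factor $\sqrt{\log(n/m)}$ at sharp minima.

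**Keywords:** generalization, Hessian, flat minima, lower bounds, PAC-Bayes.

## 1 Introduction

Neural networks whose training ends in a flat minimum often test better than those that end in a sharp one (Keskar et al., 2017). Many generalization bounds are built to reflect this. Wang et al. (2018) combine PAC-Bayes with a third-order expansion of the training loss, and obtain a complexity term that increases with each diagonal entry of the Hessian. Later curvature-based bounds increase with curvature as well (Jia and Su, 2020; Li et al., 2020; Yang et al., 2022; Ahmed et al., 2026).

Counterexamples show that flatness is neither necessary (Dinh et al., 2017) nor sufficient (Wen et al., 2023). The closest to our work is due to Schliserman et al. (2025). They construct a smooth convex problem, in dimension exponential in $n$, where a flat minimum overfits and a sharp one does not. Such examples do not identify the best guarantee for a given Hessian.

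In a separate line of work, curvature helps. Nondegenerate minima are stable and well separated, which gives fast rates (Gonen and Shalev-Shwartz, 2017; Yi et al., 2022). These results assume that every individual loss is Lipschitz and smooth. A recent preprint (arXiv:2612.12755) allows a set of minimizers satisfying growth and entropy conditions, and pays $\log n$ per dimension of that set. Wang et al. assume much less: the loss is bounded, and the *observed* training loss is regular *near the solution*. We ask:

*Given only this local information, what is the best guarantee at a minimum with a given Hessian?*

We answer with matching upper and lower bounds. Sharp directions cost nothing beyond the parameter count, and each flat direction costs a logarithm. Local convexity lowers the threshold at which a direction counts as sharp. We know of no earlier matching bounds in terms of the whole spectrum under these assumptions.

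## 2 Many Flat Wells or a Few Sharp Ones - A Toy Example

This section is only motivation. Take one parameter in an interval of length $D$, and a training loss with third derivative at most $\rho$. A well of curvature $\lambda$ needs width about $\lambda/\rho$ before the loss can turn down again. A sampling fluctuation of height $\alpha$ needs width about $r=(\alpha/\rho)^{1/3}$. So the interval has room for about

$$N=\min\{\rho D/\lambda,\ D/r\}$$

wells with separate fluctuations. The luckiest of them has a gap of about $\sqrt{\log N/n}$. Sharper wells are fewer, so the training set has less to choose from.

In higher dimension the minima need not be isolated, their eigenvectors depend on the sample, and the population loss need not be smooth. The count above nevertheless gives the right answer, one eigenvalue at a time. Section 3 recalls the bound of Wang et al., and Section 4 states the assumptions. Sections 5 and 6 give the upper and lower bounds. Section 7 discusses bounds that grow with the Hessian.

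## 3 Generalization Bounds from Perturbation

A learning problem consists of a distribution on a set $\mathcal Z$ and a loss $l:\mathbb R^m\times\mathcal Z\to[0,1]$. The expected loss is $L$, and $\hat L$ is the average loss on $n$ independent samples. We assume that the events and selections below are measurable, which is automatic for countable $\mathcal Z$. Norms are Euclidean or operator norms, and $\log_+=\max\{\log,0\}$. The letters $c,C$ denote positive universal constants.

Fix $\gamma,\epsilon,\tau,\rho>0$ before seeing the data, and put

$$\kappa(x)=\gamma|x|+\epsilon,\qquad Neigh(w)=\{v:\ |v_i-w_i|\le\kappa(w_i)\ \ \forall i\}.$$

A function $f$ is $\rho$-Hessian Lipschitz on a set if $\|\nabla^2f(v)-\nabla^2f(v')\|\le\rho\|v-v'\|$ there. A *centered perturbation* of $w$ is a random $u$ with $\mathbb Eu=0$ and $w+u\in Neigh(w)$. Its law may depend on the data, and $u=0$ is allowed.

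**Theorem 1 (Wang et al., 2018).** *With probability at least $1-\delta$, the following holds for every $w$ such that $|w_i|+\kappa(w_i)\le\tau$ for all $i$, and $\hat L$ is convex and $\rho$-Hessian Lipschitz on $Neigh(w)$. Let $H=\nabla^2\hat L(w)$, and let $u$ be uniform on $\prod_i[-\sigma_i,\sigma_i]$, where*

$$\sigma_i^{-2}=\max\Big\{\sqrt{mn}\,\big(H_{ii}/3+\rho\sqrt m\,\kappa(w_i)/9\big),\ \kappa(w_i)^{-2}\Big\}.$$

*Then*

$$\mathbb E_uL(w+u)\le\hat L(w)+O\left(\sqrt{\frac{m+\sum_i\log(\tau/\sigma_i)+\log(1/\delta)}{n}}\right).$$

We quote this theorem for comparison and do not use it in the proofs.

## 4 Assumptions on the Solution

### 4.1 Near-Minima

Define

$$\alpha=\sqrt{m/n},\qquad r=(\alpha/\rho)^{1/3},\qquad D(w)=\Big(\sum_i\kappa(w_i)^2\Big)^{1/2}.$$

Here $\alpha$ is the basic statistical error, $r$ is the distance at which a cubic term reaches that size, and $D(w)$ is the radius of $Neigh(w)$.

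**Definition 2 (Near-Minimum).** *A point $w$ is a near-minimum of $f$ if*

1. *$|w_i|+\kappa(w_i)\le\tau$ for all $i$;*
2. *$f$ is $\rho$-Hessian Lipschitz on $Neigh(w)$;*
3. *$\nabla^2f(w)\succeq0$ and $\|\nabla f(w)\|\le\rho r^2$.*

*It is a convex near-minimum if $f$ is also convex on $Neigh(w)$.*

The gradient condition says that the linear term changes the loss by at most $\alpha$ over distance $r$. Every exact local minimum satisfies it. It is the only condition we add to those of Theorem 1.

### 4.2 Two Spectral Complexities

For $H\succeq0$ with eigenvalues $\lambda_1,\dots,\lambda_m$, and with $1/0=\infty$, let

$$\Phi(H,D)=\sum_i\log_+\min\Big\{\frac{\rho D}{\lambda_i},\frac Dr\Big\},\qquad \Phi^{\rm cvx}(H,D)=\sum_i\log_+\min\Big\{\frac{\rho r}{\lambda_i},\frac Dr\Big\}.$$

At a near-minimum $w$ of $f$, we evaluate these at $H=\nabla^2f(w)$ and $D=D(w)$. Both are nonincreasing in every eigenvalue, and both vanish if $D\le r$. For $D\ge r$, up to an additive error of $m\log2$,

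$$\Phi\approx\log\frac{\det(H+\rho DI)}{\det(H+\rho rI)},\qquad \Phi^{\rm cvx}\approx\log\frac{\det(H+\rho rI)}{\det(H+\rho r^2D^{-1}I)}.$$

### 4.3 Connecting Overfitting and Counting

Suppose that overfitting occurs with non-negligible probability. By training on many independent data sets, we can then produce many minima, each of which looks better on its own data than on the others' data. The next lemma limits the size of such a family.

**Lemma 3.** *Let $w_1,\dots,w_N\in\mathbb R^m$ be near-minima of $f_1,\dots,f_N$ respectively, each with $\Phi\le\Phi_0$. Suppose $w_j\in Neigh(w_i)$ for all $i,j$. Suppose also that, for some $q\ge6$ and all $i\ne j$,*

$$d_{ij}:=f_i(w_j)-f_i(w_i)+f_j(w_i)-f_j(w_j)\in[q\alpha,\,5q\alpha].$$

*Then $\log N\le C(\Phi_0+m\log q)$. For convex near-minima the same holds with $\Phi^{\rm cvx}$ in place of $\Phi$.*

The use of many independent data sets is familiar from the monitor argument of Bassily et al. (2016). The last step in the proof of Lemma 3 adapts the homothety argument of Danzer and Grünbaum (1962), which Petty (1971) applied to equilateral sets.

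## 5 An Upper Bound without Perturbation

Let

$$\Lambda=m\log\left(2\left\lceil\frac{\log(1+\gamma\tau/\epsilon)}{\log(1+\gamma)}\right\rceil\right),\qquad\text{so that}\quad m\log 2\le\Lambda\le m\log(2\lceil\tau/\epsilon\rceil).$$

**Theorem 4.** *For every learning problem and $\delta\in(0,1)$, with probability at least $1-\delta$, every near-minimum $w$ of $\hat L$ satisfies*

$$L(w)\le\hat L(w)+C\sqrt{\frac{\Lambda+\Phi(\nabla^2\hat L(w),D(w))+\log(1/\delta)}{n}},$$

*and every convex near-minimum satisfies the same inequality with $\Phi^{\rm cvx}$ in place of $\Phi$.*

The bound concerns the unperturbed model. The eigenvalues and eigenvectors may depend on the sample, and the individual losses may be discontinuous. Lemma 3 and Theorem 4 are proved in Appendices A and B.

## 6 Matching Lower Bounds

From here to the end of Section 7, assume

$$\gamma\le1/4,\qquad\tau=4\epsilon,\qquad m\le n,$$

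and put $D_0=\epsilon\sqrt m$. Then $\Lambda\le m\log8$, and $D_0\le D(w)\le2D_0$ at every near-minimum. For fixed $\delta$, Theorem 4 therefore gives a gap of order at most $\sqrt{(m+\Phi(H,D_0))/n}$, and likewise for $\Phi^{\rm cvx}$. Write

$$p_m=\max\{1/30,\ 1-2e^{-m/32}\}.$$

### 6.1 Arbitrary Spectrum

**Theorem 5.** *Let $H\succeq0$ be diagonal with $\epsilon^2\operatorname{tr}H\le1/32$.*

*(a) There is a learning problem in which, with probability at least $p_m$, $\hat L$ has a near-minimum $w^*$ with $\nabla^2\hat L(w^*)=H$ such that every centered perturbation satisfies*

$$\mathbb E_uL(w^*+u)\ge\hat L(w^*)+c\min\left\{1,\sqrt{\frac{m+\Phi(H,D_0)}n}\right\}.$$

*Moreover, $w^*$ is an exact local minimum.*

*(b) If $\rho D_0^3\le1$, there is a learning problem in which, with probability at least $p_m$, the same inequality holds with $\Phi^{\rm cvx}$ in place of $\Phi$, at a convex near-minimum with Hessian $H$.*

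When $\rho D_0^3\le1$, the trace condition is necessary up to its constant. Indeed, averaging the Taylor expansion of a $[0,1]$-valued loss over $u\in\{\pm\epsilon\}^m$ gives $\epsilon^2\operatorname{tr}H\le2+\rho D_0^3/3$.

### 6.2 Exact Flat Minima

Part (b) uses the gradient tolerance in Definition 2. At $H=0$ the tolerance is not needed.

**Theorem 6.** *Suppose $\rho D_0^3\le1$ and $m\ge\log_2(n+1)$. There is a learning problem in which, with probability at least $p_m$, $\hat L$ has a convex near-minimum $w^*$ with $\nabla\hat L(w^*)=0$ and $\nabla^2\hat L(w^*)=0$, such that every centered perturbation satisfies*

$$\mathbb E_uL(w^*+u)\ge\hat L(w^*)+c\sqrt{\frac{m\,(1+\log_+(D_0/r))}n}.$$

The construction places the sampling noise on disjoint caps of a ball, an idea taken from Feldman (2016). Theorems 5 and 6 are proved in Appendices C and D.

## 7 On Bounds That Grow with the Hessian

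In the present regime, the complexity term of Theorem 1 is

$$m+\sum_i\log\frac\tau{\sigma_i}\ \asymp\ m+\sum_i\log\Big(1+\frac{D_0^3}{r^3}+\frac{D_0^2H_{ii}}\alpha\Big).$$

This is always at least $c(m+\Phi)$. At $H=0$ it matches Theorem 6, so there no choice of prior or centered perturbation can improve Theorem 1 by more than a constant. As $H$ grows, Theorem 1 gets worse while the optimal bound gets better. Every increasing bound shares this defect.

Call a function $\psi$ of the Hessian *valid* if the following holds in every learning problem with probability at least $0.99$: each convex near-minimum $w$ with zero gradient has a centered perturbation such that

$$\mathbb E_uL(w+u)\le\hat L(w)+\psi(\nabla^2\hat L(w)).$$

The function may also depend on $m,n,\gamma,\epsilon,\rho$.

**Corollary 7.** *Let $\rho D_0^3=1$ and $m\ge\log_2(n+1)$.*

1. *Every valid $\psi$ that is nondecreasing in the positive semidefinite order satisfies $\psi(H)\ge c\sqrt{m\log(en/m)/n}$ for all $H\succeq0$.*
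2. *Some valid $\psi$ is at most $C\sqrt{m\log(en/m)/n}$ everywhere, and at most $C\sqrt{m/n}$ whenever $H\succeq\rho rI$.*

**Proof.** Here $D_0/r=(n/m)^{1/6}$. Theorem 6 bounds $\psi(0)$ from below, and $\psi(H)\ge\psi(0)$. The second claim follows from Theorem 4, since $\Phi^{\rm cvx}\le m\log(2D_0/r)$ always and $\Phi^{\rm cvx}=0$ when $H\succeq\rho rI$. ∎

In this regime, then, an increasing bound cannot beat the best bound that ignores the Hessian by more than a constant factor.

## 8 Conclusion

For a bounded loss whose empirical average is locally Hessian Lipschitz, the optimal guarantee at a near-minimum is governed by $\Phi$. Under local convexity it is governed by $\Phi^{\rm cvx}$. Both decrease with the Hessian, so any advantage of flat minima must come from assumptions beyond these.

The lower bounds use constructed losses, not particular networks, and they do not contradict the correlations observed in practice. We have not shown that the dependence on a large ratio $\tau/\epsilon$ is optimal. We also leave open whether $\Phi^{\rm cvx}$ is attained at exact minima whose eigenvalues are small but positive.

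## Appendix A. Proof of Lemma 3

We use *normalized units*: lengths are measured in units of $r$ and losses in units of $\alpha$. This divides Hessians by $\rho r$ and gradients by $\rho r^2$. The Hessian Lipschitz constant and the gradient tolerance both become $1$, and

$$\Phi=\sum_\lambda\log_+\min\{D/\lambda,D\},\qquad\Phi^{\rm cvx}=\sum_\lambda\log_+\min\{1/\lambda,D\}.$$

Let $g_i$, $H_i$ and $D_i$ be the gradient, Hessian and radius at $w_i$. Put $h_i(u)=f_i(w_i+u)-f_i(w_i)-g_i^Tu$. Taylor's theorem gives

$$|h_i(u)-\tfrac12u^TH_iu|\le\|u\|^3/6.\tag{1}$$

For $u=w_j-w_i$ we have

$$d_{ij}=h_i(u)+h_j(-u)+(g_i-g_j)^Tu,\tag{2}$$

and therefore

$$|d_{ij}-\tfrac12u^T(H_i+H_j)u|\le2\|u\|+\|u\|^3/3.\tag{3}$$

**Step 1: differences lie near flat directions.** Let $\phi(s)=s$ in the general case, and $\phi(s)=s^{-1/2}$ in the convex case. We retain at least a fraction $e^{-C(m+\Phi_0)}$ of the indices, so that all retained pairs satisfy

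$$u^TH_iu\le23q\,s^2\phi(s)\qquad\text{whenever }u=w_j-w_i,\ \ \|u\|\le s,\ \ s\ge1.\tag{4}$$

In the general case we retain every index. Since $H_j\succeq0$, (3) gives $u^TH_iu\le10q+4s+2s^3/3\le11qs^3$.

In the convex case, $h_i$ is convex and nonnegative. Define

$$\mathcal E_i=\{p:\ \|p\|\le1,\ \ p^Tu\le1+h_i(u)\text{ whenever }w_i+u\in Neigh(w_i)\}.$$

The sets $g_i+\frac12\mathcal E_i$ lie in the ball of radius $3/2$. By Lemma 8 in Appendix E, each occupies at least a fraction $e^{-C(m+\Phi_0)}$ of its volume. So some point $p$ belongs to at least that fraction of the sets. Retain those indices, and write $g_i=p-p_i/2$ with $p_i\in\mathcal E_i$. Then

$$(g_i-g_j)^Tu=-\tfrac12p_i^Tu-\tfrac12p_j^T(-u)\ge-1-\tfrac12\big(h_i(u)+h_j(-u)\big).$$

By (2), $h_i(u)\le2d_{ij}+2\le11q$. For $\theta=s^{-3/2}\le1$, convexity and (1) give

$$11q\theta\ge h_i(\theta u)\ge\tfrac12\theta^2u^TH_iu-\theta^3s^3/6.$$

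Hence $u^TH_iu\le23qs^{3/2}$, which is (4).

**Step 2: halving the diameter.** Let $k_i(s)$ be the number of eigenvalues of $H_i$ that are at most $1472q\phi(s)$. Note that $1472=64\cdot23$.

Suppose the current points have diameter at most $s$, where $s\ge2$. Choose a current index $i$ that minimizes $k_i(s)$, and let $V$ be the span of the corresponding eigenvectors. By (4), every $w_j-w_i$ lies within $s/8$ of $V$. Cover the ball of radius $s$ in $V$ by at most $17^{k_i(s)}$ balls of radius $s/8$. Keep the points whose projections fall in the most populated ball. They have diameter at most $s/2$ and form at least a fraction $17^{-k_i(s)}$ of the current points.

The initial diameter is at most $2\min_iD_i$. If this bound exceeds $1$, start from the least power of two that is at least the bound, and repeat down to $s=2$. The final diameter is at most $1$.

Let $j$ be an index that survives every round. By the minimal choice of $i$, the surviving fraction is at least $17^{-\sum_sk_j(s)}$. An eigenvalue $\lambda$ of $H_j$ is counted only for powers of two $s\in[2,4D_j]$ that satisfy

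$$s\ge\frac{\lambda}{1472q}\quad\text{(general case)},\qquad s\le\Big(\frac{1472q}\lambda\Big)^2\quad\text{(convex case)}.$$

In both cases, summing over the eigenvalues gives $\sum_sk_j(s)\le C(\Phi_0+m\log q)$.

**Step 3: the last scale.** For distinct surviving indices, $u=w_j-w_i$ has norm at most $1$. By (3) and $q\ge6$,

$$q\le u^T(H_i+H_j)u\le11q.$$

Let $K$ be the convex hull of the surviving points, and put $\|x\|_i=(x^TH_ix)^{1/2}$. The upper inequality shows that $K$ has diameter at most $7\sqrt q$ in each of these seminorms. The lower one shows that $\max\{\|u\|_i,\|u\|_j\}\ge\sqrt{q/2}$.

Consider the sets $w_i+\frac1{20}(K-w_i)$, which are contained in $K$. If two of them met, we would have $19u\in K-K$, contradicting $19\sqrt{q/2}>7\sqrt q$. So they are disjoint. Comparing volumes in the affine hull of $K$, at most $20^m$ points survive.

Combining the three steps proves the lemma. ∎

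## Appendix B. Proof of Theorem 4

Let $t_0=0$ and $t_{k+1}=t_k+\kappa(t_k)$, so that $t_k=(\epsilon/\gamma)((1+\gamma)^k-1)$. Products of the intervals $\pm[t_k,t_{k+1}]$ cover $[-\tau,\tau]^m$ with $e^\Lambda$ cells. Any two points of one cell lie in each other's neighborhoods.

We treat the general case with failure probability $\delta/2$. The convex case is identical. For a large universal constant $C_0$, let

$$\Delta_k=2^kC_0\sqrt{(\Lambda+\log(1/\delta))/n},\qquad k\ge0.$$

Fix a cell and $\Delta=\Delta_k$, and put $x=n\Delta^2$. Let $\mathcal A$ be the event that the cell contains a near-minimum $w$ with

$$\Delta<L(w)-\hat L(w)\le2\Delta\qquad\text{and}\qquad\Phi\le x/C_0^2.$$

We claim that $\mathbb P(\mathcal A)\le e^{-x/8}$.

Suppose not. Draw $N=\lceil e^{x/8}\rceil$ independent training sets, each conditioned on $\mathcal A$. Let $f_i$ be the $i$-th empirical loss, and let $w_i$ be a witness of $\mathcal A$ chosen from the $i$-th training set. For $i\ne j$, the point $w_j$ is independent of $f_i$. Hoeffding's inequality gives

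$$\mathbb P\big(|f_i(w_j)-L(w_j)|>\Delta/2\big)\le\frac{2e^{-x/2}}{\mathbb P(\mathcal A)}\le2e^{-3x/8}.$$

The sum over all ordered pairs is at most $8e^{-x/8}<1$. So in some outcome none of these deviations occurs. In that outcome, $d_{ij}$ is within $\Delta$ of the sum of the gaps at $w_i$ and $w_j$. Thus $d_{ij}\in[\Delta,5\Delta]$.

Apply Lemma 3 with $q=\Delta/\alpha=\sqrt{x/m}\ge C_0\sqrt{\log2}$. It gives

$$\frac x8\le Cx\Big(\frac1{C_0^2}+\frac{\log q}{q^2}\Big),$$

which is false for large $C_0$. This proves the claim.

The probability that $\mathcal A$ occurs for some cell and some $k$ is at most $e^\Lambda\sum_ke^{-n\Delta_k^2/8}\le\delta/2$. Outside this event, consider a near-minimum whose gap exceeds $\Delta_0$. Its gap lies in some interval $(\Delta_k,2\Delta_k]$, so $\Phi>n\Delta_k^2/C_0^2$. Its gap is therefore at most $2C_0\sqrt{\Phi/n}$. ∎

## Appendix C. Proof of Theorem 5

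**The data.** For an integer $B\in[m,n]$, let $z=(J,\xi)$ be uniform on $\{1,\dots,B\}\times\{\pm1\}$. Let $T_j$ be the sum of the signs $\xi$ over the samples with $J=j$. Set $\operatorname{sgn}0=1$. With probability at least $p_m$,

$$\tfrac14\sqrt{nB}\le\|T\|_1\le6\sqrt{nB}.\tag{5}$$

To see this, note that $\mathbb ET_j^2=n/B$ and $\mathbb ET_j^4\le4(n/B)^2$. Hölder's inequality gives $\mathbb E\|T\|_1\ge\frac12\sqrt{nB}$, and Cauchy–Schwarz gives $\mathbb E\|T\|_1^2\le nB$. By the Paley–Zygmund and Markov inequalities, (5) has probability at least $1/16-1/36>1/30$. Changing one sample changes $\|T\|_1$ by at most $2$, so McDiarmid's inequality also gives probability at least $1-2e^{-B/32}$.

We work on the event (5) from now on.

**Two tools.** Fix a smooth nonincreasing function $\beta$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. The unit ball of $\mathbb R^d$ has volume at most $(5/\sqrt d)^d$. Hence a maximal $s$-separated subset of a $d$-dimensional cube of side $a$ has at least

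$$\big(a\sqrt d/(5s)\big)^d\tag{6}$$

points.

Let $a_i$ be the $i$-th summand of $\Phi(H,D_0)$ in case (a), or of $\Phi^{\rm cvx}(H,D_0)$ in case (b), with the logarithm taken in base two. Let $\bar a$ be the mean of the $a_i$, and let $A$ be a large universal constant.

**Case $\bar a\le A$.** Take $B=m$. For $\|w\|_\infty\le4\epsilon$ and $v=\operatorname{sgn}w$, define

$$l(w,z)=\tfrac14+\tfrac12(w-2\epsilon v)^TH(w-2\epsilon v)-\tfrac14\xi v_J\ \in[0,1].\tag{7}$$

Set $l=1$ elsewhere. The neighborhood of $w^*=2\epsilon\operatorname{sgn}T$ lies in one open orthant and in $[-4\epsilon,4\epsilon]^m$. On it, both $L$ and $\hat L$ are convex quadratics with Hessian $H$, minimized at $w^*$. The gap at $w^*$ is $\|T\|_1/(4n)\ge\alpha/16$. This proves both parts in this case.

**Case $\bar a>A$: the blocks.** Put coordinate $i$ in block $k=\lfloor a_i\rfloor$, and let $m_k$ be the size of block $k$. Call the block *active* if $k\ge\bar a/4$ and $m_k\ge m2^{-k/2}$. Since $\sum_kk2^{-k/2}<9$,

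$$m\bar a\ \ge\sum_{k\text{ active}}km_k\ \ge\ m(\bar a-1-\bar a/4-9)\ \ge\ m\bar a/2.$$

Pass to the normalized units of Appendix A, with $D=D_0/r$. Let $H_k$ be the part of the normalized Hessian in block $k$. For active $k$ we have $2^k\le D$. We also have $\|H_k\|\le D2^{-k}$ in case (a), and $\|H_k\|\le2^{-k}$ in case (b). Set

$$s_k=D2^{-k/2}\ \text{ in (a)},\qquad s_k=2^{k/2}\ \text{ in (b)},\qquad R_k=2^{k/4}s_k.$$

In both cases $2^{k/2}\le s_k\le D2^{-k/2}$.

Consider the cube in $\mathbb R^{m_k}$ centered at $0$ with half-side $R_k/\sqrt{m_k}$. This half-side is at most $D/\sqrt m$, which is $\epsilon$ in the original units. By (6), the cube contains $3s_k$-separated points $y_{k,v}$ indexed by $v\in\{\pm1\}^{B_k}$, where $B_k=\lceil km_k/8\rceil$.

If the sum of the $B_k$ exceeds $n$, decrease them, possibly to zero, until it equals $n$. The resulting sum $B$ satisfies

$$m\le\min\{n,m\bar a/16\}\le B\le\min\{n,m\bar a\}.$$

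Assign $B_k$ of the indices $1,\dots,B$ to block $k$, and use them to label the entries of $v$. Write $T^{(k)}$ for the corresponding part of $T$.

**The loss.** Put

$$\chi_{k,v}(y)=\beta(\|y-y_{k,v}\|/s_k),\qquad\zeta(u)=\int_{\|u\|}^\infty t\,\beta(2t)\,dt,\qquad\mu_k=2^{-7k/8}.$$

For each $k$, the functions $\chi_{k,v}$ have disjoint supports. The function $\zeta$ is smooth, takes values in $[0,1/8]$, and vanishes for $\|u\|\ge1/2$. Near $0$ it equals a constant minus $\|u\|^2/2$. At radius $t$, its Hessian has tangential eigenvalue $-\beta(2t)$ and radial eigenvalue $-\beta(2t)-2t\beta'(2t)$. Thus $\nabla^2\zeta\succeq-I$.

On an active block define

$$\text{(a)}\quad G_k(y)=\sum_v\tfrac12(y-y_{k,v})^TH_k(y-y_{k,v})\,\chi_{k,v}(y),$$

$$\text{(b)}\quad G_k(y)=\tfrac12y^TH_ky+\mu_k\Big[\tfrac12\|y\|^2+s_k^2\sum_v\zeta\Big(\frac{y-y_{k,v}}{s_k}\Big)\Big].$$

On the other blocks let $G_k(y)=\frac12y^TH_ky$. For $w$ in the original units, write $y^{(k)}$ for block $k$ of $w/r$. Let $k(J)$ be the block to which $J$ is assigned. For $\|w\|_\infty\le3\epsilon$, set

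$$l(w,z)=\tfrac14+\alpha\sum_kG_k(y^{(k)})-\tfrac14\xi\sum_vv_J\,\chi_{k(J),v}(y^{(k(J))}).$$

Set $l=1$ elsewhere.

Each $G_k$ is nonnegative. The terms involving $H$ contribute at most $8\epsilon^2\operatorname{tr}H\le1/4$. In case (b), the terms involving $\mu_k$ contribute at most $5\alpha D^2\sum_{k\ge A/4}\mu_k$. This is at most $1/4$, because $\alpha D^2\le\alpha D^3=\rho D_0^3\le1$. The last term of $l$ lies in $[-1/4,1/4]$. So $l\in[0,1]$.

**The near-minimum.** In normalized units, an active block contributes

$$G_k-\sum_vc_{k,v}\chi_{k,v}$$

to $\hat L$, where $c_{k,v}=v^TT^{(k)}/(4n\alpha)$. By (5),

$$|c_{k,v}|\le\tfrac32\sqrt{B/m}\le3\sqrt k.$$

The third derivative of this contribution has norm at most

$$C\Big(\frac{\|H_k\|+\mu_k}{s_k}+\frac{\sqrt k}{s_k^3}\Big)\le1$$

when $A$ is large. The constant does not depend on the dimension, since $\beta(\|u\|)$ and $\zeta(u)$ are fixed smooth functions of $\|u\|^2$ with bounded support. The full Hessian is block diagonal, so $\hat L$ is $\rho$-Hessian Lipschitz on $[-3\epsilon,3\epsilon]^m$.

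Define $w^*$ by $y^{(k)}=y_{k,\operatorname{sgn}T^{(k)}}$ on the active blocks, and $y^{(k)}=0$ on the others. Then $\|w^*\|_\infty\le\epsilon$, so $Neigh(w^*)$ lies inside that cube. In both cases $\nabla^2\hat L(w^*)=H$, and

$$L(w^*)-\hat L(w^*)=\frac{\|T\|_1}{4n}\ge\frac1{16}\sqrt{\frac Bn}.$$

This has the required order.

In case (a), $\hat L$ equals a constant plus $\frac12(w-w^*)^TH(w-w^*)$ near $w^*$. So $w^*$ is an exact local minimum. Also $L(w^*)=1/4=\min L$, so no perturbation lowers the expected loss.

In case (b), $\nabla^2G_k\succeq0$ everywhere. The Hessian of $\chi_{k,v}$ is supported on the shell $s_k/2\le\|y-y_{k,v}\|\le s_k$, where $\nabla^2G_k\succeq\mu_kI$. On that shell the noise term has Hessian norm at most $C\sqrt k\,2^{-k}\le\mu_k$. Hence $\hat L$ is convex on the cube.

The normalized gradient at $w^*$ in an active block is $(H_k+\mu_kI)y^{(k)}$, and it is zero in the other blocks. Its norm in block $k$ is at most $2\mu_kR_k=2^{1-k/8}$. These norms sum to at most $1$, so $w^*$ is a convex near-minimum. Finally, $L$ is convex on the cube, and Jensen's inequality gives $\mathbb E_uL(w^*+u)\ge L(w^*)$. ∎

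## Appendix D. Proof of Theorem 6

Let $W=D_0/r$, so that $\alpha W^3=\rho D_0^3\le1$. If $W$ is at most a large universal constant, use (7) with $H=0$. Otherwise $n\ge mW^6$ is large, and so $m\ge2$. Put

$$d=\lfloor m/2\rfloor,\qquad\theta=W^{-1/2},\qquad B=\lceil m\log_2W/20\rceil\in[m,n].$$

Use the data of Appendix C, on the event (5).

**The caps.** By (6), the cube $[0,d^{-1/2}]^d$ contains at least $(W^{1/4}/25)^d\ge2^B$ points that are $5\sqrt\theta$-separated. To each such point $x$, append the $d$ coordinates $(1/d-x_i^2)^{1/2}$, and a zero if $m$ is odd. This gives $5\sqrt\theta$-separated unit vectors $y_v\in\mathbb R^m$, indexed by $v\in\{\pm1\}^B$, with $\|y_v\|_\infty\le d^{-1/2}$. Define

$$G(y)=(\|y\|^2-1)_+^3,\qquad b_v(y)=\theta^{-3}(y_v^Ty-1+\theta)_+^3\ \beta\Big(\frac{\|y\|^2-1}{2\theta}\Big).$$

On the support of $b_v$ we have $y_v^Ty\ge1-\theta$ and $\|y\|^2\le1+2\theta$. Hence $\|y-y_v\|^2\le4\theta$ there, and the supports are disjoint. These functions also have the following properties.

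- We have $0\le b_v\le8$ and $b_v(y_v)=1$.
- The Hessian of $b_v$ has norm at most $C\theta^{-2}$ and is $C\theta^{-3}$-Lipschitz.
- Each $b_v$ is convex on the ball $\|y\|^2\le1+\theta$.
- The function $G$ is convex, and $\nabla^2G\succeq6\theta^2I$ outside that ball.

**The loss.** Since $2^m\ge n+1$, we can choose distinct sign vectors $e_0,\dots,e_n\in\{\pm1\}^m$. Let $R=\epsilon\sqrt d/4$, so $R\ge D_0/7$. For $0\le M\le n$, on the open cube $\|w-2\epsilon e_M\|_\infty<2\epsilon$, put $y=(w-2\epsilon e_M)/R$ and

$$l(w,z)=\tfrac14+c_1\rho D_0^3\,G(y)+\tfrac1{32}\sum_v\Big(\frac Mn-\xi v_J\Big)b_v(y).$$

Set $l=1$ outside these disjoint cubes.

On each cube $\|y\|\le14$. A small universal $c_1$ therefore makes the second term at most $1/4$ and $(\rho/2)$-Hessian Lipschitz in $w$. The third term lies in $[-1/4,1/2]$. So $l\in[0,1]$.

**The minimum.** Consider the cube with $M=\|T\|_1$. There the coefficient of $b_v$ is $(M-v^TT)/(32n)$ in $\hat L$, and $M/(32n)$ in $L$. By (5), all these coefficients lie in $[0,\alpha\sqrt{\log_2W}]$.

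Where $\|y\|^2\le1+\theta$, every term has a positive semidefinite Hessian. Elsewhere, the Hessian in $y$ of either function is at least

$$\big(6c_1\alpha W^2-C\alpha W\sqrt{\log_2W}\big)I\succeq0.$$

So both $L$ and $\hat L$ are convex on this cube. The caps add at most

$$C\alpha\sqrt{\log_2W}\,W^{3/2}/R^3\le C\rho\sqrt{\log_2W}\,W^{-3/2}\le\rho/2$$

to the Hessian Lipschitz constant.

Take $v=\operatorname{sgn}T$ and $w^*=2\epsilon e_M+Ry_v$. Every $|w_i^*|$ lies in $[7\epsilon/4,9\epsilon/4]$, so $Neigh(w^*)$ lies inside the cube. The coefficient of this $b_v$ in $\hat L$ is zero. Near $w^*$ we therefore have $\hat L=\frac14+c_1\rho D_0^3G$, whose gradient and Hessian vanish on the unit sphere. Finally, Jensen's inequality gives

$$\mathbb E_uL(w^*+u)-\hat L(w^*)\ge L(w^*)-\hat L(w^*)=\frac M{32n}\ge\frac1{128}\sqrt{\frac Bn}.\qquad∎$$

## Appendix E. A Lemma about the Volume of Approximate Subgradients

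Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, with $\omega_0=1$.

**Lemma 8.** *Let $U$ be a convex set that contains $0$ and lies in the ball of radius $D$ about $0$. Let $h:U\to[0,\infty)$ be convex, with $|h(u)-\frac12u^THu|\le\|u\|^3/6$ for some $H\succeq0$. Then the set*

$$\mathcal E=\{p:\ \|p\|\le1,\ \ p^Tu\le1+h(u)\ \ \forall u\in U\}$$

*satisfies*

$$\operatorname{vol}\mathcal E\ge\omega_m\exp\Big(-Cm-3\sum_i\log_+\min\{1/\lambda_i(H),D\}\Big).$$

**Proof.** Let $k^*=\max\{0,\lceil\log_2D\rceil\}$. For $0\le k<k^*$, let $V_k$ be the span of the eigenvectors with eigenvalue at least $2^{-k}$. Set $V_{-1}=\{0\}$ and $V_{k^*}=\mathbb R^m$, and let $P_k$ be the orthogonal projection onto $V_k$.

We first show that $P_k\mathcal E$ contains the ball of $V_k$ with radius $c_04^{-k}$, where $c_0=1/486$. For $k=k^*$ this holds because $\mathcal E$ contains the ball of radius $2^{-k^*}$. For $k<k^*$, consider the finite convex function

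$$\tilde h(v)=\inf_{u\in U}\{1+h(u)+\|v-u\|\}.$$

Fix $v\in V_k$ and $u\in U$. If $\|v\|\le2$ or $\|v-u\|\ge\|v\|/2$, the expression in braces is at least $\|v\|/2$. Otherwise $\|P_ku\|\ge\|v\|/2>1$ and $\|u\|\le3\|v\|/2$. It follows that $u^THu\ge a\|u\|^2$ with $a=2^{-k}/9$. Convexity then gives

$$h(u)\ge\frac{\|u\|}a\,h\Big(\frac{au}{\|u\|}\Big)\ge\frac{a^2\|u\|}3\ge c_04^{-k}\|v\|.$$

Thus $\tilde h(v)\ge c_04^{-k}\|v\|$ on $V_k$. By the Hahn–Banach theorem with a convex majorant, every linear functional on $V_k$ of norm at most $c_04^{-k}$ extends to some $p$ with $p^Tv\le\tilde h(v)$ for all $v$. We have $\tilde h(v)\le1+\|v\|$ everywhere, and $\tilde h\le1+h$ on $U$. So $p\in\mathcal E$, which proves the claim about $P_k\mathcal E$.

Now let $m_k=\dim V_k-\dim V_{k-1}$ and $b_k=2^{-k-1}$. By convexity, $P_k\mathcal E$ contains the Minkowski sum of $(1-b_k)P_k\mathcal E$ and the ball of $V_k$ with radius $b_kc_04^{-k}$. Its fiber over each point of $(1-b_k)P_{k-1}\mathcal E$ therefore contains an $m_k$-dimensional ball of that radius. Fubini's theorem gives

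$$\operatorname{vol}(P_k\mathcal E)\ge(1-b_k)^m\,\operatorname{vol}(P_{k-1}\mathcal E)\,\omega_{m_k}\,(c_08^{-k}/2)^{m_k}.$$

We have $\prod_k(1-b_k)\ge1/4$. Also $\prod_k\omega_{m_k}\ge\omega_m$, because a product of unit balls contains the unit ball. Hence

$$\operatorname{vol}\mathcal E\ge\omega_m\,(c_0/8)^m\,8^{-\sum_kkm_k}.$$

An eigenvalue $\lambda$ counted in $m_k$ with $k\ge1$ satisfies $2^{k-1}<\min\{1/\lambda,D\}$. Therefore

$$\sum_kkm_k\le m+\frac1{\log2}\sum_i\log_+\min\{1/\lambda_i,D\},$$

and the lemma follows. ∎
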